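\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}
\usepackage{cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ex}{\mathrm{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Sparse Signal Recovery from Ranks:\\ When Gaussian Measurements Are the Worst}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wong and Cheng recover the support of a sparse vector $z\in\real^n$ from Gaussian measurements by examining one column of the sensing matrix at a time. We ask how the Gaussian law compares with other entry laws for decoders of this kind. For binary signals with $s=n^{o(1)}$ ones, we prove that it is asymptotically the worst atomless law. A single decoder, based on sorting and counting, succeeds with at most $(2+\eps)s\ln n$ measurements for every atomless law, with no moment assumption and no knowledge of the law. It matches our lower bound for Gaussian entries. For $s=n^{\beta}$, we prove that the Gaussian law is no longer the worst. For real signals, every atomless law attains the known Gaussian rate up to an absolute constant.
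\end{abstract}

\section{Introduction}

Let $z\in\real^n$ be a signal with $s\ll n$ nonzero coordinates. In compressed sensing, one observes $b=Az+w$, where $A\in\real^{m\times n}$ is a random matrix and $w$ is noise, and one usually finds $z$ by solving an optimization problem. Wong and Cheng~\cite{WC} showed that a much simpler method works when $A$ is Gaussian. They use $\Theta(\log n)$ blocks of rows, correlate each column with the measurements in each block, and take a median or a majority vote. This finds the support from $O(s\Delta^2\log n)$ measurements, where $\Delta$ is the ratio of the largest to the smallest nonzero magnitude in $z$.

Their decoder is \emph{coordinatewise}: its decision about an index $i$ depends only on $b$ and the $i$-th column of $A$. This paper is about the whole class of coordinatewise decoders, applied to matrices whose entries are iid samples of a law $\mu$.

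\subsection{Our results}

Is the Gaussian law a good choice of $\mu$ for coordinatewise decoding? One might expect so, because correlations are unreliable under heavy tails. We show that for very sparse binary signals, no atomless law is asymptotically worse. (Some condition on atoms is needed, since otherwise $A$ may have zero columns.) Define
\[
I_N=\tfrac12\ln\tfrac{N}{N-1},\quad\text{so that}\quad \tfrac1{2N}\le I_N\le\tfrac1N \ \text{ for } N\ge2 .
\]
In the absence of noise, our results are as follows.

First, let $z$ be binary with $2\le s=n^{o(1)}$. We give a decoder that succeeds with high probability from $(1+\eps)(\ln n)/I_s$ measurements for \emph{every} atomless $\mu$ (Theorem~\ref{thm:binary}). The law may depend on $n$, and it need not have a density or any moment. The decoder knows neither $\mu$ nor $s$, accesses the data only through comparisons, and runs in $O(mn\log m)$ time. For Gaussian entries, every coordinatewise decoder needs $(1-o(1))(\ln n)/I_s$ measurements (Theorem~\ref{thm:gauss}).

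Second, the condition $s=n^{o(1)}$ cannot be dropped. For every $\beta\in(0,1)$ and $s=\lceil n^\beta\rceil$, there is a number of measurements at which the optimal expected number of errors tends to zero for Gaussian entries, but to infinity for a perturbed Gaussian law (Theorem~\ref{thm:poly}).

Third, let $z$ be any real signal with smallest nonzero magnitude $z_{\min}$. A variant of our decoder finds the support from $O((\norm{z}^2/z_{\min}^2)\log(nm))$ measurements for every atomless $\mu$, with an absolute constant (Theorem~\ref{thm:real}). As $\norm{z}^2/z_{\min}^2\le s\Delta^2$, this extends the support guarantee of~\cite{WC} to all atomless laws.

As in~\cite{WC}, the guarantees hold for each fixed signal. Apart from the leading constant in the first result, our constants are large and not optimized. We report no experiments.

\subsection{Related works}

For Gaussian matrices and binary signals, Fletcher, Rangan, and Goyal~\cite{FRG} showed that thresholding the correlations succeeds with about $2s(\sqrt{\ln n}+\sqrt{\ln s})^2$ measurements. Decision stumps need $O(s\log n)$ measurements under sub-Gaussian assumptions, with a constant that depends on the law~\cite{BHS}. Rank correlation screening has been analyzed under assumed lower bounds on the marginal correlations~\cite{LPZZ}. There are also coordinatewise decoders tailored to stable laws~\cite{LZ}. Basis pursuit works for laws with about $\log n$ well-behaved moments, but with four moments it may need polynomially many measurements even for $s=1$~\cite{LM}. We are not aware of an earlier $O(s\log n)$ guarantee for coordinatewise decoding that covers all atomless laws.

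Coordinatewise decoding is known as separate testing in the design of screening experiments~\cite{Mal} and as separate decoding in group testing~\cite{SC}. We borrow the use of empirical mutual information from that literature. For a fixed law and a fixed $s$, the threshold is $\ln n$ divided by the mutual information between one relevant entry and its measurement.

For a law with finite variance and entropy, the entropy monotonicity theorem of Artstein, Ball, Barthe, and Naor~\cite{ABBN} says that this information is at least $I_s$. This is what suggested our first result, and it yields the case of one such known law and a fixed $s$. It gives no bound that is uniform over laws or valid for growing $s$, because the information could sit at very fine scales, or in events too rare to occur in $m$ rows. Our main lemma shows that almost all of $I_s$ survives when the measurement is quantized to a bounded number of levels.

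The proof of that lemma combines two known ideas. One is the variance bound for partial sums~\cite{DKS}, which was combined with Fisher information to prove entropy monotonicity in~\cite{MB,Cou}. The other is monotone transport to the Gaussian law, as in~\cite{Tal,Rio,BWO}. We measure quantization errors in the norm that underlies Chatterjee's correlation coefficient~\cite{Cha}. Our conclusion resembles the theorem of Chernoff and Savage~\cite{CS} that the normal scores rank test is asymptotically never less efficient than the $t$-test.

\subsection{Notations}

The entries $a_{pi}$ of $A$, for $p\in[m]$ and $i\in[n]$, are iid samples of an atomless law $\mu$. The noise terms $w_p$ are iid and independent of $A$. The signal $z\ne0$ is fixed, and $s=|\supp(z)|$. An \emph{error} of a decoder is an index in the symmetric difference of its output and $\supp(z)$. If the expected number of errors is at most $\delta$, then the output equals $\supp(z)$ with probability at least $1-\delta$.

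When an index $i$ is fixed, we write $a$ for the entry of a fresh row in column $i$, $B$ for the measurement of that row, and $u=B-z_ia$. Thus $a$ and $u$ are independent. We write $F_X$ for the distribution function of a random variable $X$, and $X'$ for an independent copy of $X$. The standard normal distribution function and density are $\Phi$ and $\varphi$. Relative entropy $D(\cdot\|\cdot)$ and mutual information $I(\cdot\,;\cdot)$ are in nats.

\section{Algorithms and Analysis}

This section describes two decoders and derives their guarantees from four lemmas, which are proved in the appendix.

Fix an integer $K\ge10$ and $\delta\in(0,1/2]$, and let $m\ge K$. Set
\begin{gather*}
\eta=1/K,\qquad k_0=\lceil\eta m\rceil,\qquad k=m-k_0,\\
L=\lceil K\ln(Km)\rceil,\qquad t_l=1/(1+e^{-\eta l})\ \ (l\in\mathbb Z),\\
\tau=\bigl(\ln(2n/\delta)+(2L+2)K\ln K\bigr)/(1-\eta).
\end{gather*}
The first $k_0$ rows are the \emph{calibration rows}. The \emph{$t$-quantile} of $k_0$ numbers is the $\lceil tk_0\rceil$-th smallest of them. Algorithm~\ref{alg:rank} tabulates each column against the measurements and tests the table for independence. The levels $t_l$ accumulate at $0$ and $1$ because the information in a heavy-tailed column lies in its extreme entries.

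\begin{algorithm}
\caption{Rank Decoder}
\label{alg:rank}
\begin{algorithmic}[1]
\STATE cut $\real$ into intervals, called \emph{labels}, at the $(l/K)$-quantiles of $b_1,\dots,b_{k_0}$ for $1\le l<K$
\FOR{$i=1$ to $n$}
  \STATE cut $\real$ into intervals, called \emph{cells}, at the $t_l$-quantiles of $a_{1i},\dots,a_{k_0i}$ for $|l|\le L$
  \STATE $k_{xy}\gets|\{p>k_0: a_{pi}\in x,\ b_p\in y\}|$ for every cell $x$ and label $y$, with marginal sums $k_{x\cdot}$ and $k_{\cdot y}$
  \STATE $T_i\gets\sum_{x,y:\,k_{xy}>0}k_{xy}\ln\bigl(k\,k_{xy}/(k_{x\cdot}k_{\cdot y})\bigr)$
\ENDFOR
\STATE \textbf{return} $\{i:T_i\ge\tau\}$
\end{algorithmic}
\end{algorithm}

Given $i$ and the calibration rows, let $X$ be the cell that contains $a$, and let $Y$ be the label that contains $B$. Lemma~\ref{lem:test} reduces the analysis to a lower bound on $I(X;Y)$. It is proved by bounding exponential moments.

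\begin{restatable}{lemma}{lemtest}
\label{lem:test}
Condition on the calibration rows, and let line~1 use any fixed set of at most $K-1$ cut points. Let $I=I(X;Y)$.
\begin{enumerate}[(i)]
\item If $i\notin\supp(z)$, then $\Pr[T_i\ge\tau]\le\delta/(2n)$.
\item If every label has probability at least $\eta/2$, then $\Pr[T_i\le(1-3\eta)kI]\le2^Ke^{-kI/(32K^6)}$.
\end{enumerate}
\end{restatable}

Lemma~\ref{lem:cal} says that the labels are balanced and that the cells resolve all monotone functions of $a$.

\begin{restatable}{lemma}{lemcal}
\label{lem:cal}
Fix $i$ and a real number $N\in[1,m]$. With probability at least $1-10Le^{-m/(27K^4N)}$, the calibration rows have the following properties.
\begin{enumerate}[(i)]
\item Every label has probability between $\eta/2$ and $2\eta$.
\item Every monotone function $h:\real\to[0,1]$ satisfies $\ex\bigl[\var[h(a)\mid X]\bigr]\le4\eta\var[h(a)]+2\eta/N$.
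\end{enumerate}
\end{restatable}

Lemma~\ref{lem:key} is the main step. Its idea is to map $B$ and $u$ monotonically to standard normal variables. Given $a$, each is an increasing function of the other, and this forces their correlation to be at least $e^{-I(a;B)}$. But $u$ contains only $N-1$ of the $N$ terms of $B$, so the correlation is at most $\sqrt{1-1/N}=e^{-I_N}$. We express this argument through distribution functions, and in that form it tolerates quantization.

\begin{restatable}{lemma}{lemkey}
\label{lem:key}
For every $\eps\in(0,1)$ there is $K_0$, depending only on $\eps$, such that the following holds for all $K\ge K_0$. Let $N\ge2$, and let $B$ be the sum of $a$ and $N-1$ further independent samples of $\mu$. If properties (i) and (ii) of Lemma~\ref{lem:cal} hold, then $I(X;Y)\ge(1-\eps)I_N$.
\end{restatable}

We allow noise that is a sum of $N-s$ independent samples of $\mu$. The case $N=s$ is noiseless. For Gaussian $\mu$, this is Gaussian noise.

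\begin{theorem}
\label{thm:binary}
For every $\eps\in(0,1)$ there are $K$ and $C_\eps$, depending only on $\eps$, with the following property. Let $\mu$ be atomless, $z\in\{0,1\}^n$, and $N\ge\max\{s,2\}$. Let each $w_p$ be a sum of $N-s$ independent samples of $\mu$. If
\[
m\ge(1+\eps)\frac{\ln n}{I_N}+C_\eps N\ln\frac m\delta,
\]
then Algorithm~\ref{alg:rank} runs in $O_\eps(mn\log m)$ time and makes at most $\delta$ errors in expectation.
\end{theorem}
\begin{proof}
Each column needs one sort, $k$ binary searches, and a table of size $O(KL)$. This gives the running time.

Choose $K$ so large that Lemma~\ref{lem:key} holds with $\eps/4$ and that $(1-\eta)(1-5\eta)(1-\eps/4)(1+\eps)\ge1$. For large $C_\eps$, we have $m\ge\max\{K,N\}$, so $k\ge(1-2\eta)m$. By Lemma~\ref{lem:test}(i), the indices outside $\supp(z)$ contribute at most $\delta/2$ expected errors.

Let $i\in\supp(z)$. The assumption on $m$ gives $mI_N\ge(1+\eps)\ln n+\frac12C_\eps\ln(m/\delta)$. On the event of Lemma~\ref{lem:cal}, Lemma~\ref{lem:key} therefore gives
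\begin{align*}
(1-3\eta)kI(X;Y)&\ge(1-5\eta)(1-\eps/4)\,mI_N\\
&\ge\frac{\ln n}{1-\eta}+\frac{C_\eps}{4}\ln\frac m\delta .
\end{align*}
This is at least $\tau$ for large $C_\eps$. By Lemmas~\ref{lem:test}(ii) and~\ref{lem:cal}, the index $i$ is missed with probability at most
\[
10L(\delta/m)^{C_\eps/(27K^4)}+2^K(\delta/m)^{C_\eps/(128K^6)},
\]
which is at most $\delta/(2m)\le\delta/(2s)$ for large $C_\eps$.
\end{proof}

If $N=n^{o(1)}$ and $\delta=1/\ln n$, then $m=\lceil(1+2\eps)(\ln n)/I_N\rceil$ satisfies the assumption for all large $n$, uniformly in $\mu$. The output depends only on comparisons, so it does not change if $b$ passes through an unknown strictly increasing function.

For a general real signal, the labels in line~1 may carry no information about a small coordinate, because all cut points may fall in gaps of the law of $B$. Lemma~\ref{lem:real} shows that a random cut point avoids this with constant probability. To state it, define
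\[
\rho_\lambda(\zeta)=\ex\bigl[\min\{1,(\zeta-\zeta')^2/\lambda^2\}\bigr]
\]
for a random variable $\zeta$. Let $N_w\ge0$ be a number such that $\rho_\lambda(w_1)\le N_w\,\rho_\lambda(z_{\min}a)$ for all $\lambda>0$. Without noise, $N_w=0$. For standard Gaussian entries and $\mathcal N(0,\sigma_w^2)$ noise, one can take $N_w=\max\{1,\sigma_w^2/z_{\min}^2\}$.

\begin{restatable}{lemma}{lemreal}
\label{lem:real}
Let $N=\norm{z}^2/z_{\min}^2+N_w$ and $i\in\supp(z)$. Let $\kappa$ be an independent copy of $B$. With probability at least $1/8$ over $\kappa$, we have $\eta/2\le F_B(\kappa)\le1-\eta/2$, and the monotone function $h(a)=F_u(\kappa-z_ia)$ satisfies $\var[h(a)]\ge2^{-17}/N$.
\end{restatable}

Algorithm~\ref{alg:real} tries logarithmically many random cut points.

\begin{algorithm}
\caption{Rank Decoder for Real Signals}
\label{alg:real}
\begin{algorithmic}[1]
\STATE $K\gets2^{20}$; $r_0\gets\lceil8\ln(4m/\delta)\rceil$
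\FOR{$r=1$ to $r_0$}
  \STATE $S_r\gets$ the output of Algorithm~\ref{alg:rank} with $\delta/r_0$ in place of $\delta$, and with $b_r$ as the only cut point in its line~1
\ENDFOR
\STATE \textbf{return} $S_1\cup\dots\cup S_{r_0}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:real}
There is an absolute constant $C$ with the following property. Let $\mu$ be atomless, $z\in\real^n\setminus\{0\}$, and $N=\norm{z}^2/z_{\min}^2+N_w$. If $m\ge CN\ln(nm/\delta)$, then Algorithm~\ref{alg:real} runs in $O(mn\log(m/\delta))$ time and makes at most $\delta$ errors in expectation.
\end{theorem}
\begin{proof}
The cell of each entry is computed once, after which each run takes $O(mn)$ time. For large $C$, we have $s\le N\le m$ and $r_0\le k_0$, so the cut points come from calibration rows. By Lemma~\ref{lem:test}(i), the indices outside $\supp(z)$ contribute at most $\delta/2$ expected errors over all runs.

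Let $i\in\supp(z)$. Except with probability $(7/8)^{r_0}\le\delta/(4m)$, some $\kappa=b_r$ satisfies the conclusion of Lemma~\ref{lem:real}. Consider the first such run. If property (ii) of Lemma~\ref{lem:cal} holds, then
\[
\var\bigl[\ex[h(a)\mid X]\bigr]\ge(1-4\eta)\var[h(a)]-\frac{2\eta}N\ge\frac{2^{-19}}N .
\]
Since $\ex[h(a)\mid X]=\Pr[B\le\kappa\mid X]$, Pinsker's inequality gives $I(X;Y)\ge2^{-18}/N$. The threshold in this run is $O(\ln(nm/\delta))$, so it is at most $(1-3\eta)kI(X;Y)$ for large $C$. The failure probabilities in Lemmas~\ref{lem:test}(ii) and~\ref{lem:cal} add up to at most $\delta/(4m)$ for large $C$. Hence $i$ is missed with probability at most $\delta/(2m)\le\delta/(2s)$.
\end{proof}

\section{Comparison with Gaussian matrices}

In this section, $z$ is uniform among the binary vectors with $s$ ones. A coordinatewise decoder is any family of tests $f_i(A_i,b)\in\{0,1\}$, where $A_i$ is the $i$-th column of $A$. The tests may depend on $\mu$, $s$, and the noise law. They can be taken to be deterministic, by fixing the best outcome of any random choices.

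Given $z$, the pair $(A_i,b)$ has one law $P_1$ if $z_i=1$ and another law $P_0$ if $z_i=0$. The law $P_0$ is the product of the two marginals of $P_1$.

\subsection{Very sparse signals}

The next bound is a standard data processing argument. Together with Theorem~\ref{thm:binary}, it shows that the Gaussian law is asymptotically the worst atomless law, and that using ranks costs nothing to first order when the law is Gaussian.

\begin{theorem}
\label{thm:gauss}
Let $\mu=\mathcal N(0,1)$ and $w_p\sim\mathcal N(0,N-s)$, where $\max\{s,2\}\le N=n^{o(1)}$. If a coordinatewise decoder returns $\supp(z)$ with probability $1-o(1)$, then $m\ge(1-o(1))(\ln n)/I_N$.
\end{theorem}
\begin{proof}
Let $q_i(b)$ be the probability that $f_i(\cdot,b)$ accepts an independent Gaussian column. Call $b$ \emph{bad} if $\sum_iq_i(b)>s+\ln n$. Given $z$ and a bad $b$, the columns outside $\supp(z)$ are independent, so all of them are rejected with probability at most $\exp(-\sum_{i\notin\supp(z)}q_i(b))\le1/n$.

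Consider the test that picks $i\in[n]$ uniformly and accepts a pair $(x,b)$ if $f_i(x,b)=1$ and $b$ is not bad. Under $P_0$, it accepts with probability at most $(s+\ln n)/n$. Under $P_1$, we may generate $i$ as a uniform element of $\supp(z)$ and take $x=A_i$, so the test accepts with probability at least $1-o(1)-1/n$. Since $D(P_1\|P_0)=mI_N$, the data processing inequality gives $mI_N\ge(1-o(1))\ln\frac{n}{s+\ln n}-\ln2$.
\end{proof}

\subsection{Polynomial sparsity}

When $s$ is a power of $n$, each index in the support must be missed with polynomially small probability. The relevant quantity is then a Chernoff exponent, and rare jumps in the entries can decrease it. Lemma~\ref{lem:chernoff} computes this effect by a Taylor expansion.

\begin{restatable}{lemma}{lemchernoff}
\label{lem:chernoff}
Fix $\theta\in[0,1/4]$. Let $w=0$, and let $\mu$ be the convolution of $\mathcal N(0,1/s)$ with the Poisson law of mean $\theta/s$. Let $p_1$ and $p_0$ be the densities of one row under $P_1$ and $P_0$. Then
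\[
\Gamma_\theta(\alpha)=\lim_{s\to\infty}s\Bigl(1-\int p_1^\alpha p_0^{1-\alpha}\Bigr)
\]
exists and is smooth in $\alpha\in(0,1)$. With $d=\alpha(1-\alpha)/2$, we have $\Gamma_0(\alpha)=d$ and $\Gamma_\theta(\alpha)=d-\theta(e^{-d}-1+d)+o(\theta)$ as $\theta\to0$, uniformly on compact subsets of $(0,1)$.
\end{restatable}

\begin{theorem}
\label{thm:poly}
Fix $\beta\in(0,1)$, and let $s=\lceil n^\beta\rceil$ and $w=0$. There are a constant $\gamma$ and atomless laws $\mu_n$ such that the following holds for $m=\lceil\gamma s\ln n\rceil$. For Gaussian entries, some coordinatewise decoder makes $n^{-\Omega(1)}$ errors in expectation. For entries drawn from $\mu_n$, every coordinatewise decoder makes $n^{\Omega(1)}$ errors in expectation.
\end{theorem}
\begin{proof}
Use the laws of Lemma~\ref{lem:chernoff}, where $\theta=0$ is the Gaussian case. Identify $P_1$ and $P_0$ with their densities, and put $G_1=sP_1$ and $G_0=(n-s)P_0$. The least expected number of errors is $\mathcal R=\int\min\{G_1,G_0\}$, and likelihood ratio tests attain it. By Lemma~\ref{lem:chernoff}, $\int G_1^\alpha G_0^{1-\alpha}=n^{\psi(\alpha)+o(1)}$, where
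\[
\psi(\alpha)=1-\alpha+\alpha\beta-\gamma\Gamma_\theta(\alpha).
\]
Let $\alpha_0=1/(1+\sqrt\beta)$ and $\gamma_0=2/\alpha_0^2$. For $\theta=0$ and $\gamma=\gamma_0$, we have $\psi(\alpha)=(1-\alpha/\alpha_0)^2$. So for $\theta=0$ and every $\gamma>\gamma_0$, we have $\psi(\alpha_0)<0$ and $\mathcal R\le n^{\psi(\alpha_0)+o(1)}=n^{-\Omega(1)}$.

Fix a compact interval in $(0,1)$ with $\alpha_0$ in its interior. On this interval, for $\gamma=\gamma_0$,
\[
\psi(\alpha)=(1-\alpha/\alpha_0)^2+\gamma_0\theta(e^{-d}-1+d)+o(\theta).
\]
Since $e^{-d}-1+d>0$, for some small $\theta>0$ the minimum of $\psi$ on the interval is positive and smaller than both endpoint values. This remains true for some $\gamma>\gamma_0$. Fix these $\theta$ and $\gamma$, and let $\alpha_*$ be a minimizer, so that $\psi'(\alpha_*)=0$.

Let $Q$ be the probability density proportional to $G_1^{\alpha_*}G_0^{1-\alpha_*}$, and let $\ell=\ln(G_1/G_0)$. For small fixed $t>0$, we have $\ex_Q[e^{\pm t\ell}]=n^{\psi(\alpha_*\pm t)-\psi(\alpha_*)+o(1)}\le n^{O(t^2)+o(1)}$. Markov's inequality then gives $Q(|\ell|\le\eps\ln n)\to1$ for every $\eps>0$. Finally, $\min\{G_1,G_0\}\ge G_1^{\alpha_*}G_0^{1-\alpha_*}e^{-|\ell|}$, so $\mathcal R\ge n^{\psi(\alpha_*)-o(1)}=n^{\Omega(1)}$.
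\end{proof}

For $s=\lceil n^\beta\rceil$, Theorem~\ref{thm:binary} shows that $O(s\log n)$ measurements still suffice for all atomless laws. We have not determined the worst leading constant in this range.

\begin{thebibliography}{99}

\bibitem{WC} M.~T. Wong and S.-W. Cheng, ``Sparse signal recovery from random measurements,'' arXiv:2601.10569, 2026.

\bibitem{FRG} A.~K. Fletcher, S.~Rangan, and V.~K. Goyal, ``Necessary and sufficient conditions for sparsity pattern recovery,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\bibitem{BHS} K.~Banihashem, M.~Hajiaghayi, and M.~Springer, ``Optimal sparse recovery with decision stumps,'' in \emph{Proc. AAAI}, 2023.

\bibitem{LPZZ} G.~Li, H.~Peng, J.~Zhang, and L.~Zhu, ``Robust rank correlation based screening,'' \emph{Ann. Statist.}, vol.~40, 2012.

\bibitem{LZ} P.~Li and C.-H. Zhang, ``Exact sparse recovery with L0 projections,'' in \emph{Proc. KDD}, 2013.

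\bibitem{LM} G.~Lecu\'e and S.~Mendelson, ``Sparse recovery under weak moment assumptions,'' \emph{J. Eur. Math. Soc.}, vol.~19, 2017.

\bibitem{Mal} M.~Malyutov, ``Search for sparse active inputs: A review,'' in \emph{Information Theory, Combinatorics, and Search Theory}. Springer, 2013.

\bibitem{SC} J.~Scarlett and V.~Cevher, ``Near-optimal noisy group testing via separate decoding of items,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~12, 2018.

\bibitem{ABBN} S.~Artstein, K.~Ball, F.~Barthe, and A.~Naor, ``Solution of Shannon's problem on the monotonicity of entropy,'' \emph{J. Amer. Math. Soc.}, vol.~17, 2004.

\bibitem{DKS} A.~Dembo, A.~Kagan, and L.~A. Shepp, ``Remarks on the maximum correlation coefficient,'' \emph{Bernoulli}, vol.~7, 2001.

\bibitem{MB} M.~Madiman and A.~Barron, ``Generalized entropy power inequalities and monotonicity properties of information,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.

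\bibitem{Cou} T.~A. Courtade, ``Monotonicity of entropy and Fisher information: A quick proof via maximal correlation,'' \emph{Commun. Inf. Syst.}, vol.~16, 2016.

\bibitem{Tal} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.

\bibitem{Rio} O.~Rioul, ``Yet another proof of the entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{BWO} Y.~Bai, X.~Wu, and A.~\"Ozg\"ur, ``Information constrained optimal transport: From Talagrand, to Marton, to Cover,'' in \emph{Proc. IEEE ISIT}, 2020.

\bibitem{Cha} S.~Chatterjee, ``A new coefficient of correlation,'' \emph{J. Amer. Statist. Assoc.}, vol.~116, 2021.

\bibitem{CS} H.~Chernoff and I.~R. Savage, ``Asymptotic normality and efficiency of certain nonparametric test statistics,'' \emph{Ann. Math. Statist.}, vol.~29, 1958.

\bibitem{Agr} R.~Agrawal, ``Finite-sample concentration of the multinomial in relative entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.

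\end{thebibliography}

\onecolumn
\appendix

\subsection{Proof of Lemma~\ref{lem:test}}

\lemtest*

\begin{proof}
We use a theorem of Agrawal~\cite{Agr}. If $\hat\pi$ is the empirical law of $r$ iid samples of a law $\pi$ on at most $K$ points, then
\begin{equation}
\label{eq:agr}
\ex\bigl[e^{\lambda rD(\hat\pi\|\pi)}\bigr]\le(1-\lambda)^{-(K-1)}\qquad\text{for }0\le\lambda<1 .
\end{equation}
Let $\pi$ be the law of $Y$. Let $\hat\pi$ be the empirical law of the labels in the last $k$ rows, and let $\hat\pi_x$ be their empirical law in those of the rows whose cell is $x$. Expanding the logarithms gives
\begin{equation}
\label{eq:split}
T_i=\sum_xk_{x\cdot}D(\hat\pi_x\|\pi)-kD(\hat\pi\|\pi).
\end{equation}

For (i), condition also on column $i$. The labels remain iid samples of $\pi$, so the terms of the sum in \eqref{eq:split} are independent. There are at most $2L+2$ of them. Applying \eqref{eq:agr} with $\lambda=1-\eta$ gives
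\[
\Pr[T_i\ge\tau]\le K^{K(2L+2)}e^{-(1-\eta)\tau}=\delta/(2n).
\]

For (ii), let $R(x,y)=\Pr[Y=y\mid X=x]/\pi(y)\in[0,2K]$, and let $\ell=\ln((1-\eta)R+\eta)$. For each $x$, the function $y\mapsto\pi(y)e^{\ell(x,y)}$ is a probability law. Relative entropy is nonnegative, so the sum in \eqref{eq:split} is at least $\sum_{p>k_0}\ell(X_p,Y_p)$, where $X_p$ and $Y_p$ are the cell and the label of row $p$.

By concavity of the logarithm, $\ex[\ell]\ge(1-\eta)\ex[\ln R]=(1-\eta)I$. Let $\ex_0$ denote expectation under the product of the laws of $X$ and $Y$. The second derivative of $R\ln R$ is at least $1/(2K)$ on $(0,2K]$, so
\[
I=\ex_0[R\ln R-R+1]\ge\ex_0[(R-1)^2]/(4K).
\]
The logarithm is $K$-Lipschitz on $[\eta,\infty)$, so $|\ell|\le K|R-1|$. Hence $\ex[\ell^2]=\ex_0[R\ell^2]\le8K^4I$.

Take $\lambda=1/(16K^5)$. As $|\ell|\le\ln(2K)$, we have $e^{-\lambda\ell}\le1-\lambda\ell+\lambda^2\ell^2$. By Markov's inequality,
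\[
\Pr\Bigl[\sum_{p>k_0}\ell(X_p,Y_p)\le(1-2\eta)kI\Bigr]\le e^{-(\lambda\eta-8\lambda^2K^4)kI}=e^{-kI/(32K^6)} .
\]
Also, \eqref{eq:agr} with $\lambda=1/2$ gives $\Pr[kD(\hat\pi\|\pi)\ge\eta kI]\le2^{K-1}e^{-\eta kI/2}$. Adding these two bounds and using \eqref{eq:split} proves (ii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cal}}

\lemcal*

\begin{proof}
The laws of $a$ and $B$ are atomless. We apply $F_a$ to the entries and $F_B$ to the measurements, and so assume that each is uniform on $[0,1]$. Up to null sets, this preserves cells, labels, and monotone functions.

By Hoeffding's inequality, all $K-1$ cut points of line~1 are within $\eta/4$ of their targets $l/K$, except with probability $2Ke^{-\eta^2k_0/8}$. This implies (i).

We turn to (ii). Let $L'$ be the least positive integer with $t_{-L'}\le\eta/N$. Since $t_{-L}\le\eta/m$, we have $L'\le L$. Since $t_{l+1}\le e^\eta t_l$ and $t_{-l}=1-t_l$, we have
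\[
t_{-L'+1}=1-t_{L'-1}\le2\eta/N,\qquad t_l(1-t_l)\ge\eta/(3N)\quad\text{for }|l|\le L'+1 .
\]
Let $|l|\le L'$, and suppose that the $t_l$-quantile lies outside $[t_{l-1},t_{l+1}]$. Then, for $t=t_{l-1}$ or $t=t_{l+1}$, the number of calibration entries below $t$ differs from its mean $k_0t$ by at least $k_0|t-t_l|\ge\frac12\eta k_0t(1-t)$. By Bernstein's inequality, each of these two events has probability at most $2e^{-\eta^2k_0t(1-t)/9}\le2e^{-m/(27K^4N)}$. The total probability of all exceptional events, including those for (i), is at most
\[
(8L+4+2K)e^{-m/(27K^4N)}\le10Le^{-m/(27K^4N)} .
\]

Suppose that none of them occurs. Every cell, with endpoints $x_0<x_1$, then lies in $[0,t_{-L'+1}]$, in $[t_{L'-1},1]$, or in some $[t_{l-1},t_{l+2}]$. In the last case, $x_1(1-x_0)\le e^{3\eta}x_0(1-x_1)$, and so $x_1-x_0\le(e^{3\eta}-1)x_0(1-x_1)$. In all cases,
\begin{equation}
\label{eq:cell}
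x_1-x_0\le4\eta\,x_0(1-x_1)+2\eta/N .
\end{equation}
Let $o_x$ be the oscillation of $h$ on the interior of the cell $x$. Since $h$ is monotone with values in $[0,1]$, we have $\sum_xo_x^2\le1$ and
\[
\var[h(a)]=\iint_{t<t'}(h(t')-h(t))^2\,dt\,dt'\ge\iint_{t<t'}\sum_{x\subset(t,t')}o_x^2\,dt\,dt'=\sum_xx_0(1-x_1)\,o_x^2 .
\]
On the other hand, $\ex[\var[h(a)\mid X]]\le\sum_x(x_1-x_0)o_x^2$. Now \eqref{eq:cell} gives (ii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

\lemkey*

\begin{proof}
The $N$ terms of $B$ are iid, so every bounded measurable function $f$ satisfies
\begin{equation}
\label{eq:drop}
\var\bigl[\ex[f(B)\mid a]\bigr]\le\frac1N\var[f(B)],\qquad
\var\bigl[\ex[f(B)\mid u]\bigr]\le\Bigl(1-\frac1N\Bigr)\var[f(B)] .
\end{equation}
The first bound is Bessel's inequality for the centered projections of $f(B)$ onto the $N$ terms. The second is the Efron--Stein inequality $\var[f(B)]\le N\,\ex[\var[f(B)\mid u]]$. Neither needs any moment of $\mu$; see also~\cite{DKS}.

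The variables $V=F_B(B)$ and $U=F_u(u)$ are uniform on $[0,1]$, and $U$ is independent of $a$. We regard the labels as intervals of values of $V$, so that their lengths are at most $2\eta$. For $M>0$, let $g$ be the function $\Phi^{-1}$ clipped to $[-M,M]$. It is nondecreasing and $\Lambda$-Lipschitz on $[0,1]$, where $\Lambda=1/\varphi(M)$. We have $\ex[g(U)]=0$, and $\sigma^2=\ex[g(U)^2]$ tends to $1$ as $M\to\infty$.

Let $H_a(v)=\Pr[V\le v\mid a]$, which is nonincreasing in $a$. Let $\bar H_a$ agree with $H_a$ at the endpoints of the labels and be linear on each label. Let $\tilde H_a(v)=\ex[\bar H_a(v)\mid X]$. For a family $G=(G_a)$ of distribution functions on $[0,1]$, with quantile functions $G_a^{-1}$, define
\[
\Psi(G)=\ex\bigl[\bigl(g(G_a^{-1}(U))-g(U)\bigr)^2\bigr].
\]
We bound $\Psi(H)$ from below, $\Psi(\tilde H)$ from above, and then their difference.

\medskip
\noindent\emph{Step 1: a lower bound on $\Psi(H)$.}
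Almost surely, $V=F_B(a+F_u^{-1}(U))$. Given $a$, this is a nondecreasing function of the uniform variable $U$. Hence $V=H_a^{-1}(U)$ almost surely. The Cauchy--Schwarz inequality and the second bound in \eqref{eq:drop} give
\[
\ex[g(V)g(U)]=\ex\bigl[\ex[g(V)\mid u]\,g(U)\bigr]\le\sigma^2\sqrt{1-1/N}=\sigma^2e^{-I_N}.
\]
Therefore,
\begin{equation}
\label{eq:lower}
\Psi(H)=\ex\bigl[(g(V)-g(U))^2\bigr]\ge2\sigma^2(1-e^{-I_N}).
\end{equation}

\medskip
\noindent\emph{Step 2: an upper bound on $\Psi(\tilde H)$.}
Write $I=I(X;Y)$. The function $\tilde H_a$ depends only on the cell $x$ of $a$, so we also write it as $\tilde H_x$. Its density on the label $y$ is $R(x,y)=\Pr[Y=y\mid X=x]/\Pr[Y=y]$. Let $\tilde V=\tilde H_X^{-1}(U)$, and let $\tilde Y$ be the label that contains $\tilde V$. Then $\tilde V$ is uniform on $[0,1]$, and $(X,\tilde Y)$ has the same law as $(X,Y)$.

Let $Z=\Phi^{-1}(U)$ and $\Theta_x=\Phi^{-1}\circ\tilde H_x^{-1}\circ\Phi$. Both $Z$ and $\Theta_X(Z)=\Phi^{-1}(\tilde V)$ are standard normal, and $Z$ is independent of $X$. Each $\Theta_x$ is increasing and piecewise smooth, with finitely many upward jumps. By the chain rule, almost surely,
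\[
\Theta_X'(Z)=\frac{\varphi(Z)}{\varphi(\Theta_X(Z))\,R(X,\tilde Y)} .
\]
As $Z$ and $\Theta_X(Z)$ have the same law, $\ex[\ln\Theta_X'(Z)]=-\ex[\ln R(X,\tilde Y)]=-I$. Gaussian integration by parts gives $\ex[Z\,\Theta_x(Z)]=\int\varphi\,d\Theta_x\ge\ex[\Theta_x'(Z)]$, where the inequality discards the jumps. Averaging over $x$ and applying Jensen's inequality gives $\ex[Z\,\Theta_X(Z)]\ge e^{-I}$. Clipping does not increase distances, so
\begin{equation}
\label{eq:upper}
\Psi(\tilde H)\le\ex\bigl[(\Theta_X(Z)-Z)^2\bigr]\le2(1-e^{-I}).
\end{equation}

\medskip
\noindent\emph{Step 3: $H$ and $\tilde H$ are close.}
For a family of functions $G_a$ on $[0,1]$, put $\norm{G}^2=\ex\int_0^1G_a(v)^2\,dv$. Let $\mathrm{id}(v)=v$. The first bound in \eqref{eq:drop} gives
\[
\norm{H-\mathrm{id}}^2=\int_0^1\var[H_a(v)]\,dv\le\int_0^1\frac{v(1-v)}N\,dv=\frac1{6N}.
\]
Let $v$ lie in the label $(v_0,v_1]$, and put $q=(v-v_0)/(v_1-v_0)$. Then $H_a(v)-\bar H_a(v)=\ex[f(V)\mid a]$, where $f=\mathbf 1_{(v_0,v]}-q\mathbf 1_{(v_0,v_1]}$. The variable $f(V)$ has mean zero and variance $(v_1-v_0)q(1-q)\le\eta/2$. So \eqref{eq:drop} gives $\norm{H-\bar H}^2\le\eta/(2N)$.

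Let $\Pi$ denote conditional expectation given $X$. It is an orthogonal projection, and $\tilde H=\Pi\bar H$. For every $v$, apply property (ii) to the monotone function $a\mapsto H_a(v)$. Integrating over $v$ gives $\norm{H-\Pi H}^2\le4\eta/(6N)+2\eta/N$. Consequently,
\[
\norm{H-\tilde H}^2=\norm{H-\Pi H}^2+\norm{\Pi(H-\bar H)}^2\le\frac{4\eta}N .
\]
Since $\eta\le1/10$, it also follows that $\norm{H-\mathrm{id}}+\norm{\tilde H-\mathrm{id}}\le(2/\sqrt6+2\sqrt\eta)/\sqrt N\le3/(2\sqrt N)$.

\medskip
\noindent\emph{Step 4: $\Psi(H)$ and $\Psi(\tilde H)$ are close.}
For a distribution function $G$ on $[0,1]$, we have $v<G^{-1}(t)$ if and only if $G(v)<t$. Hence
\[
\bigl(g(G^{-1}(t))-g(t)\bigr)^2=\int_0^12g'(v)\,(g(v)-g(t))\,\bigl(\mathbf 1_{G(v)<t}-\mathbf 1_{v<t}\bigr)\,dv .
\]
Integrating over $t$ shows that, for every family $G$,
\[
\Psi(G)=\ex\int_0^1c(v,G_a(v))\,dv,\qquad\text{where}\quad c(v,y)=2g'(v)\int_v^y(g(t)-g(v))\,dt .
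\]
We have $|\partial c/\partial y|\le2\Lambda^2|y-v|$, and so $|c(v,y)-c(v,\tilde y)|\le\Lambda^2|y-\tilde y|\,(|y-v|+|\tilde y-v|)$. By the Cauchy--Schwarz inequality and Step~3,
\begin{equation}
\label{eq:close}
|\Psi(H)-\Psi(\tilde H)|\le\Lambda^2\,\norm{H-\tilde H}\,\bigl(\norm{H-\mathrm{id}}+\norm{\tilde H-\mathrm{id}}\bigr)\le\frac{3\Lambda^2\sqrt\eta}N .
\end{equation}

\medskip
\noindent\emph{Step 5: conclusion.}
Since $1-e^{-I_N}\ge1/(2N)$, the bounds \eqref{eq:lower}--\eqref{eq:close} give
\[
1-e^{-I}\ge\bigl(\sigma^2-3\Lambda^2\sqrt\eta\bigr)(1-e^{-I_N}).
\]
Choose $M$ with $\sigma^2\ge1-\eps/4$, and then $K_0$ with $3\Lambda^2/\sqrt{K_0}\le\eps/4$. Both choices depend only on $\eps$. Rearranging gives $e^{I_N-I}\le1+\frac\eps2(e^{I_N}-1)\le1+\eps I_N$, because $I_N\le1/2$. Thus $I\ge(1-\eps)I_N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:real}}

\lemreal*

\begin{proof}
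Since $\mu$ is atomless, $\rho_\lambda(z_{\min}a)$ decreases continuously from $1$ to $0$ as $\lambda$ ranges over $(0,\infty)$. Fix $\lambda$ at which it equals $1/(4N)$. For $|c|\ge1$, we have $\rho_\lambda(\zeta)\le\rho_\lambda(c\zeta)\le c^2\rho_\lambda(\zeta)$. Therefore,
\[
\rho_\lambda(z_ia)\ge\frac1{4N},\qquad\rho_\lambda(w_1)+\sum_{j\in\supp(z)}\rho_\lambda(z_ja)\le\frac14 .
\]
The variable $u-u'$ is a sum of independent symmetric terms $\xi_j$, one for the noise and one for each index in $\supp(z)\setminus\{i\}$. Truncating them at $\lambda$ and applying Chebyshev's inequality gives
\[
\Pr[|u-u'|\ge\lambda]\le\sum_j\Bigl(\Pr[|\xi_j|\ge\lambda]+\lambda^{-2}\,\ex\bigl[\xi_j^2\mathbf 1_{|\xi_j|<\lambda}\bigr]\Bigr)\le\frac14 .
\]
So the law $\nu$ of $u$ gives mass at least $3/4$ to some open interval $J$ of length $2\lambda$. Let $J^+$ be the concentric open interval of length $4\lambda$.

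Suppose first that $s\ge2$, so that $\nu$ is atomless. Let $O$ be the union of all open intervals $E\subseteq J^+$ with $\nu(E)<|E|/(32\lambda)$. Every compact subset of $O$ has a finite cover by such intervals. In a minimal cover, no point lies in three of them. Hence $\nu(O)\le2|J^+|/(32\lambda)=1/4$, and $\nu(J\setminus O)\ge1/2$. By the definition of $O$ and the continuity of $F_u$, every $u_0\in J\setminus O$ satisfies
\begin{equation}
\label{eq:thick}
|F_u(u_0+t)-F_u(u_0)|\ge\tfrac1{32}\min\{1,|t|/\lambda\}\qquad\text{for all }t\in\real .
\end{equation}

Put $\zeta=z_ia$. Write $\kappa=u_0+\zeta_0$, where $u_0$ and $\zeta_0$ are independent copies of $u$ and $\zeta$. With probability at least $1/4-\eta\ge1/8$, we have $u_0\in J\setminus O$, $1/4\le F_\zeta(\zeta_0)\le3/4$, and $\eta/2\le F_B(\kappa)\le1-\eta/2$. Fix such values, and let $\chi(t)=F_u(u_0+\zeta_0-t)$, so that $h(a)=\chi(\zeta)$.

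Given $\zeta$, the point $\zeta_0$ lies between $\zeta$ and $\zeta'$ with probability at least $1/4$. Since $\chi$ is monotone, \eqref{eq:thick} gives
\[
\var[h(a)]=\tfrac12\ex\bigl[(\chi(\zeta)-\chi(\zeta'))^2\bigr]\ge\tfrac18\ex\bigl[(\chi(\zeta)-\chi(\zeta_0))^2\bigr]\ge2^{-13}\,\ex\bigl[\min\{1,(\zeta-\zeta_0)^2/\lambda^2\}\bigr].
\]
By the triangle inequality, the last expectation is at least $\rho_\lambda(\zeta)/4\ge1/(16N)$. This proves the lemma for $s\ge2$.

If $s=1$, then $\nu$ may have atoms. The bound on $\nu(O)$ is unchanged, and \eqref{eq:thick} still holds at each $u_0\in J\setminus O$ that is not an atom. To handle atoms, let $\mathcal J$ be the set of pairs $(u_0,v)$ with $u_0\in J$ and $F_u(u_0-)\le v\le F_u(u_0)$. Draw $v$ uniformly from $(0,1)$ and set $u_0=F_u^{-1}(v)$, so that $u_0$ has law $\nu$ and $\Pr[(u_0,v)\in\mathcal J]\ge3/4$. Call $v$ \emph{thin} if $(u_0,v)\in\mathcal J$ and $|F_u(u_0+t)-v|<|t|/(32\lambda)$ for some $t$ with $0<|t|\le\lambda$.

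We claim that the thin values have measure at most $1/4$. Consider those with $t>0$. For such $v$ and a suitable $v'$ slightly above $F_u(u_0+t)$, we have $0<v'-v<t/(32\lambda)$ and $G(v')-G(v)\ge t$, where $G$ is $F_u^{-1}$ clipped to the closure of $J^+$ and extended by the endpoints of $J^+$ outside $(0,1)$. So $v$ is the left endpoint of an interval on which the nondecreasing function $G$ has average slope above $32\lambda$. The total increase of $G$ is $4\lambda$, so the one-sided Hardy--Littlewood maximal inequality bounds the measure of these $v$ by $4\lambda/(32\lambda)=1/8$. The case $t<0$ is symmetric, which proves the claim.

Thus, with probability at least $1/2$, \eqref{eq:thick} holds with $v$ in place of $F_u(u_0)$. Redefine $\chi(\zeta_0)=v$. This keeps $\chi$ monotone and does not change the law of $\chi(\zeta)$, since $\zeta$ is atomless. The variance calculation above now applies without change.
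\end{proof}

\subsection{Proof of Lemma~\ref{lem:chernoff}}

\lemchernoff*

\begin{proof}
Let $q_t$ be the density of the convolution of $\mathcal N(0,t)$ with the Poisson law of mean $\theta t$, that is,
\[
q_t(y)=\sum_{j\ge0}e^{-\theta t}\frac{(\theta t)^j}{j!}\cdot\frac{e^{-(y-j)^2/(2t)}}{\sqrt{2\pi t}} .
\]
The densities of $a$, $u$, and $B$ are $q_{1/s}$, $q_{1-1/s}$, and $q_1$. Hence
\[
\int p_1^\alpha p_0^{1-\alpha}=\ex[f(1-1/s,a)],\qquad\text{where}\quad f(t,x)=\int q_t(y-x)^\alpha q_1(y)^{1-\alpha}\,dy .
\]

We first check that $f$ is smooth. Let $t\in[1/2,2]$. For $j\ge|y|$, the ratio of term $j+1$ to term $j$ in the series for $q_t(y)$ is at most $1/2$. Differentiating a term in $t$ or $y$ multiplies it by a polynomial in $y$, $j$, and $1/t$. It follows that $\ln q_t(y)$ and each of its derivatives are bounded in absolute value by polynomials in $|y|$. Also, $q_t\le1$ and $q_1(y)=O(e^{-|y|})$. So we may differentiate under the integral sign, and $f$ is smooth jointly in $t$, $x$, and $\alpha\in(0,1)$.

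By H\"older's inequality, $0\le f\le1=f(1,0)$. So the gradient of $f$ in $(t,x)$ vanishes at $(1,0)$, and $1-f(t,x)=O((t-1)^2+x^2)$ for $t\in[1/2,2]$ and $x\in\real$. Differentiating twice gives $\partial_x^2f(1,0)=-\alpha(1-\alpha)\mathcal I=-2d\,\mathcal I$, where $\mathcal I=\int(q_1')^2/q_1$ is the Fisher information of $q_1$.

Write $a=Z/\sqrt s+P$, where $Z$ is standard normal and $P$ is Poisson with mean $\theta/s$. We split $s\,\ex[1-f(1-1/s,a)]$ according to the value of $P$. The contribution of $P=0$ tends to $d\,\mathcal I$, by Taylor's theorem and dominated convergence. The contribution of $P=1$ tends to $\theta(1-f(1,1))$. The contribution of $P\ge2$ is $O(1/s)$. Thus
\begin{equation}
\label{eq:gamma}
\Gamma_\theta(\alpha)=d\,\mathcal I+\theta\,(1-f(1,1)),
\end{equation}
which is smooth in $\alpha$ and equals $d$ when $\theta=0$.

It remains to expand \eqref{eq:gamma} in $\theta$. Write $B=Z_1+P_1'$, where $Z_1$ is standard normal and $P_1'$ is an independent Poisson variable with mean $\theta$. Since $q_1'(y)/q_1(y)=-\ex[Z_1\mid B=y]$,
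\[
\mathcal I=1-\ex\bigl[\var[Z_1\mid B]\bigr]=1-\ex\bigl[\var[P_1'\mid B]\bigr]=1-\theta+\var\bigl[\ex[P_1'\mid B]\bigr].
\]
Comparing the series term by term gives $\ex[P_1'\mid B=y]=\theta\,q_1(y-1)/q_1(y)\le\theta e^y$. As $\ex[e^{2B}]$ is bounded for $\theta\le1/4$, we get $\mathcal I=1-\theta+O(\theta^2)$.

Finally, $q_1\to\varphi$ in $L^1$ as $\theta\to0$. By H\"older's inequality, $f(1,1)\to\int\varphi(y-1)^\alpha\varphi(y)^{1-\alpha}\,dy=e^{-d}$, uniformly for $\alpha$ in compact subsets of $(0,1)$. Substituting both estimates into \eqref{eq:gamma} gives $\Gamma_\theta(\alpha)=d-\theta(e^{-d}-1+d)+o(\theta)$.
\end{proof}

\end{document}
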